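# Horizon-Free Planning with Action-Triggered Observations in Linear MDPs of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning when each action reveals the next state with an action-dependent probability. Between observations the agent follows an open-loop action-sequence, which may be as long as the effective horizon $H=(1-\gamma)^{-1}$ and hence exponential in the input length. For a known finite linear MDP of dimension $d$ and bit-length $n$, we deterministically compute a policy of value at least $(1-\varepsilon)V^*-\eta$ in time

$$\mathrm{poly}(n)\cdot\big(d\log(2H/\eta)\big)^{O(d^2)}\cdot\varepsilon^{-O(d)}.$$

The numbers of states, actions and observations are unrestricted. No mixing assumption or lower bound on the observation probabilities is needed. For every fixed $d$, this gives a fully polynomial approximation scheme with the discount factor written in binary. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors.

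## 1 Introduction

When sensing is costly or unreliable, an agent must act for long periods without seeing its state. Ryabchenko and Mou [RM25] model this by Action-Triggered Sporadically Traceable MDPs (ATST-MDPs), in which action $a$ reveals the next state with probability $\beta(a)$. Such an event is called a *data-burst*. They show that a policy amounts to choosing an action-sequence after each data-burst, and they give a regret bound for linear MDPs. Their algorithm assumes an oracle that optimizes over action-sequences, and their first open question asks for efficient approximation schemes.

Behind that question is the planning problem: how hard is it to act near-optimally when the model is known? A fully observed MDP can be solved by linear programming in time polynomial in $\log H$. Three obstacles stand in the way of a similar guarantee here.

1. **Long blind stretches.** Sequences of length about $H$ matter. They are too long to write down, and errors from rounding the belief accumulate along them.
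2. **Many observations.** A trajectory may contain about $H$ data-bursts. An oracle with additive error therefore appears to need accuracy of order $1/H$.
3. **Many states.** In a linear MDP, the exponents in the running time should depend only on the feature dimension.

We overcome all three. We also show, under the Exponential Time Hypothesis (ETH), that the optimal exponent of $\log H$ is $\Theta(d^2)$.

**Related work.** Planners with guarantees for paid or intermittent observations truncate the blind stretches [KN25; CL25]. The truncated models grow exponentially with the depth. Belief grids [Lov91] apply to any partially observed MDP with $N$ states, but their cost contains a factor $H^{\Theta(N)}$ [ACLS25, Lemma 11]. Other guarantees assume observability [GMR22] or ergodicity [CLSZ24]. Our analysis builds on the coin problem for branching programs [BV10; Ste13]. Appendix A gives further context and credits the techniques we use.

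**Our contributions and paper organization:**

- In Section 2, we formalize planning with compressed policies.
- In Section 3, we show that long products of low-rank stochastic matrices are stable under relative perturbations. We then construct a small library of compressed sequences that approximates every sequence of a given length.
- In Section 4, we combine these libraries with a cutting-plane method to obtain the planner (Theorem 4.2). We also give matching lower bounds under ETH (Theorem 4.4).

## 2 Problem Setting

### 2.1 Preliminaries and Notation

**Linear ATST-MDPs.** An ATST-MDP is a tuple $(\mathcal S,\mathcal A,\mathbb P,r,\gamma,\beta)$ with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and $\beta:\mathcal A\to[0,1]$. We assume that $N=|\mathcal S|$ and $A=|\mathcal A|$ are finite, and that the model is linear [Jin+20]:

$$\mathbb P(s'|s,a)=\langle\phi(s,a),\mu(s')\rangle,\qquad r(s,a)=\langle\phi(s,a),\theta\rangle,$$

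where all vectors lie in $\mathbb Q^d$. The input lists $\phi,\mu,\theta,\beta,\gamma$ as binary rationals and has length $n$. Note that $\log H\le n$.

**Policies.** An augmented policy $\pi$ maps the last observed state and the actions taken since then to an action. Equivalently, after observing $s$ it follows a sequence $\boldsymbol a^\pi(s)\in\mathcal A^{\mathbb N}$ until the next data-burst. Its discounted value is $V^\pi(s)$. There is an optimal policy $\pi^*$, with value $V^*$ [RM25]. As in any discounted MDP, it is also optimal among history-dependent policies on the augmented states [Put94].

**Notation.** Distributions are row vectors, $\mathbf 1$ is the all-ones column, and matrix inequalities and absolute values are entrywise. We write $\log$ for $\log_2$. Constants in $O(\cdot)$ and degrees in $\mathrm{poly}(\cdot)$ are absolute unless $d$ is explicitly fixed. Accuracy parameters may be rounded down to powers of two.

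### 2.2 The Planning Problem

If a word $u$ ends with the letter that begins $v$, their *gluing* $u\circ v$ is their concatenation with that letter written once. A *compressed word* is specified by a list in which each entry is a two-letter word or the gluing of two earlier entries.

A *compressed policy* assigns a compressed word over $\mathcal A$ to each state. After observing $s$, it plays that word and then repeats a fixed default action, until the next data-burst.

**Definition 2.1.** An *$(\varepsilon,\eta)$-solution* is a compressed policy $\pi$ together with nonnegative rationals $\widehat V(s)$ such that

$$(1-\varepsilon)V^*(s)-\eta\le\widehat V(s)\le V^\pi(s)\qquad\text{for all }s\in\mathcal S.$$

### 2.3 Outcomes of Action-Sequences

Let $\mathcal O=\mathcal S\cup\{\mathsf{win},\mathsf{lose}\}$. Play a sequence $\boldsymbol a$ from $s$ until an *outcome* in $\mathcal O$ occurs, according to the following rule in round $h$.

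- With probability $1-\gamma$ the process stops. The outcome is then $\mathsf{win}$ with probability $r(s_h,a_h)$, and $\mathsf{lose}$ otherwise.
- If it does not stop, it moves to $s_{h+1}$. With probability $\beta(a_h)$, this state is the outcome.

Let $q(\cdot|s,\boldsymbol a)$ be the law of the outcome, so that $q(\mathcal S|s,\boldsymbol a)\le\gamma$. Let $q_\pi$ be the stochastic matrix on $\mathcal O$ with rows $q(\cdot|s,\boldsymbol a^\pi(s))$, in which $\mathsf{win}$ and $\mathsf{lose}$ are absorbing. The restriction of each row to $\mathcal S$ lies in the span of the coordinates of $\mu$, so $\operatorname{rank}q_\pi\le d+2$.

We extend every $U:\mathcal S\to\mathbb R$ by $U(\mathsf{win})=1$ and $U(\mathsf{lose})=0$. Conditioning on the first data-burst shows that $U^\pi=V^\pi/H$ satisfies $U^\pi=q_\pi U^\pi$. Thus $U^\pi(s)$ is the probability that the chain $q_\pi$ is absorbed at $\mathsf{win}$. We write $U^*$ and $q_*$ when $\pi=\pi^*$.

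## 3 Libraries of Action-Sequences

Proofs for this section are in Appendices B and C. Perturbing $T$ stochastic matrices by a relative amount $\delta$ changes their product by $O(\delta T)$. Low rank gives a much better bound. For a sufficiently large absolute constant $C_0$, define

$$\Lambda(k,W,T,\xi)=\big\lceil C_0\log(2kWT/\xi)\big\rceil^{k}.$$

**Lemma 3.1** (Stability). *Let $\delta,\xi\in(0,\frac12]$ and $T'\le T$. For $t\le T'$, let $P_t,P'_t$ be $W\times W$ stochastic matrices with $\operatorname{rank}P_t\le k$ and $|P'_t-P_t|\le\delta P_t$. Then, for every distribution $b$ and every $g\in[0,1]^W$,*

$$\left|\ln\frac{bP'_1\cdots P'_{T'}g+\xi}{bP_1\cdots P_{T'}g+\xi}\right|\le\delta\,\Lambda(k,W,T,\xi).$$

### 3.1 Doubling and Pruning

We build words by repeated doubling and discard redundant ones at each length. Lemma 3.1 suggests a relative precision $\delta\approx(\log T)^{-k}$. Applying that precision to all $k^2$ parameters of a matrix would leave $(\log T)^{O(k^3)}$ words.

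The next lemma classifies matrices only up to constant factors and spends the fine precision on $k$-dimensional vectors. The replacement for a word may then depend on the belief at which the word is used.

**Lemma 3.2** (Pruning). *Let $\delta,\rho\in(0,\frac1{16}]$. Let $\mathcal G$ be a finite family of $W\times W$ stochastic matrices with entries at least $\rho$. Suppose that $\mathcal G$ lies in a given rational subspace of dimension at most $k^2$, and that the rows of all its members together span at most $k$ dimensions. Let $\mathcal B\subseteq\mathbb R^W$ be a given rational subspace of dimension at most $k$.*

*There is a subfamily $\mathcal G'$ of size at most $Z=(kW\log(1/\rho))^{O(k^2)}\delta^{-2k}$ with the following property. For every $G\in\mathcal G$ and every distribution $b\in\mathcal B$ with $b\ge\rho$, there are $G'\in\mathcal G'$ and a stochastic matrix $G''$ such that*

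$$bG''=bG,\qquad |G''-G'|\le8\delta G'.$$

*Given stochastic matrices entrywise within $\delta\rho/100$ of the members of $\mathcal G$, the subfamily can be selected in time polynomial in $Z$ and the input length.*

An *automaton* on a finite set $Q$ consists of a rational start distribution $b_0$ and rational stochastic matrices $(P_a)_{a\in\mathcal A}$. Its *rank* is the dimension spanned by $b_0$ and all rows of all the $P_a$. For a word $w$, let $P_w$ be the corresponding product.

**Theorem 3.3** (Library). *Consider an automaton of rank at most $k$ and bit-length $n_0$. Let $T\ge2$ be a power of two and let $\varepsilon,\xi\in(0,\frac12]$. In time*

$$\mathrm{poly}(n_0)\,(k\log(2T/\xi))^{O(k^2)}\,\varepsilon^{-O(k)}$$

*one can compute a set $\mathcal L$ of compressed words of length $T+1$ such that every word $w$ of length $T+1$ has some $w'\in\mathcal L$ with*

$$\left|\ln\frac{b_0P_{w'}g+\xi}{b_0P_wg+\xi}\right|\le\varepsilon\qquad\text{for all }g\in[0,1]^Q.$$

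## 4 Planning with Geometric Horizons

A library handles the interval between two data-bursts. To keep errors from accumulating across intervals, we approximate the upward and downward changes of a candidate value-function separately, each with relative error. The errors then amount to a relative perturbation of $q_*$, and Lemma 3.1 applies a second time.

### 4.1 Algorithm

Set $\sigma=\eta/(4H)$ and $\xi=(\sigma/(100H))^2$. Choose a power of two $T$ with $H\ln(1/\xi)\le T\le4H\ln(1/\xi)$. Since $\xi\ln(1/\xi)\le\sqrt\xi$,

$$\gamma^T\le\xi,\qquad T\xi\le\sigma/25.\tag{1}$$

Set $\Lambda=\Lambda(d+2,N+2,T,\xi)$ and $\delta=\varepsilon/(8\Lambda)$.

For $U\in[0,2]^{\mathcal S}$ and $s\in\mathcal S$, define $g_\pm(o)=\frac12\max\{\pm(U(o)-U(s)),0\}$ on $\mathcal O$. Consider the automaton on $\mathcal S\cup\{+,-,0\}$ that runs the process of Section 2.3 from $s$. When an outcome $o$ occurs, it moves to $\pm$ with probability $g_\pm(o)$ and to $0$ otherwise. These three states are absorbing.

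Its transitions within $\mathcal S$ are $\gamma(1-\beta(a))\mathbb P(\cdot|\cdot,a)$, so its rank is at most $d+4$. Let $\mathcal L(U,s)$ be its library from Theorem 3.3, with accuracy $\delta$ and parameters $T,\xi$.

We identify a word $w$ with its continuation by the default action. For a library word, let $\widehat q(\cdot|s,w)$ be a nonnegative rational approximation of $q(\cdot|s,w)$ from below, with total deficit at most $2\xi$. The associated *cut* is

$$U(s)\ge\sum_{o\in\mathcal O}\widehat q(o|s,w)\,U(o).\tag{2}$$

We say that $U$ is *accepted* if (2) holds for all $s$ and all $w\in\mathcal L(U,s)$.

**Algorithm 1** ST-PLAN

1. Initialize an empty pool of cuts.
2. For each $s_0\in\mathcal S$, set $(\tau_-,\tau_+)=(0,1)$. While $\tau_+-\tau_->\sigma$:
   - Put $\tau=(\tau_-+\tau_+)/2$ and run the ellipsoid method (Fact D.1) with target volume $(\sigma/H)^N$.
   - If a query $U$ violates $U\in[0,2]^{\mathcal S}$ or $U(s_0)\le\tau$, answer with the violated inequality.
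   - Otherwise, if $U$ is not accepted, answer with a violated cut and add it to the pool.
   - If $U$ is accepted, end the run and set $\tau_+=\tau$. If the run ends without acceptance, set $\tau_-=\tau$.
3. Form the finite MDP whose actions at $s$ are the pooled vectors $\widehat q(\cdot|s,w)$ and one default word with $\widehat q=0$. Solve $\widehat U(s)=\max_{\widehat q}\widehat q\,\widehat U$ by linear programming.
4. Return $\widehat V=H\widehat U$ and the policy that uses a maximizing word at each state.

### 4.2 Theoretical Guarantees

An accepted function is nearly an upper bound on the optimal value, however many data-bursts occur.

**Lemma 4.1.** *Every accepted $U\in[0,2]^{\mathcal S}$ satisfies $U\ge(1-\varepsilon)U^*-\sigma$.*

**Theorem 4.2** (ST-PLAN guarantee). *Let $\varepsilon,\eta\in(0,\frac12]$ and $L=\log(2H/\eta)$. For every explicitly given finite linear ATST-MDP of dimension $d$, Algorithm 1 computes an $(\varepsilon,\eta)$-solution in*

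$$\mathrm{poly}(n)\cdot(dL)^{O(d^2)}\cdot\varepsilon^{-O(d)}$$

*bit operations. Each action of the policy can be read from its description by following $O(L)$ pointers.*

**Corollary 4.3.** *In the same setting:*

- *An $(\varepsilon,0)$-solution can be computed in time $n^{O(d^2)}\varepsilon^{-O(d)}$.*
- *An $(\varepsilon,\eta)$-solution can be computed in time $(2d)^{O(d^2)}\varepsilon^{-O(d)}\,\mathrm{poly}(n)\,H/\eta$.*

The first statement is a fully polynomial approximation scheme for each fixed $d$. The second shows that the dimension need not appear in the exponent of $H$. Proofs are in Appendix D.

ETH asserts that, for some $c>0$, 3-SAT on $\nu$ variables has no deterministic $O(2^{c\nu})$-time algorithm. Under it, neither exponent in Theorem 4.2 can be improved by more than a constant factor.

**Theorem 4.4** (Lower bounds). *Assume ETH. There is an absolute $c>0$ such that the following hold for every sufficiently large fixed $d$, even when $N=d$ and $\beta\equiv0$. The number of actions is part of the input.*

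1. *No deterministic algorithm computes $(\frac1{40},\frac1{40})$-solutions in time $O(n^{cd^2})$, even on instances with $n=O(\log H)$.*
2. *For no constant $C$ does a deterministic algorithm compute $(\varepsilon,\varepsilon)$-solutions in time $O(n^C\varepsilon^{-cd})$.*

The proof, in Appendix E, explains the quadratic exponent. A belief can store $\Omega(d)$ numbers. A further $\Theta(d)$ states can amplify a discrepancy of $(\log H)^{-\Omega(d)}$ in any of them to a constant.

## 5 Discussion and Future Work

In finite linear MDPs of fixed dimension, approximate planning under action-triggered observations takes time polynomial in the bit-length of the discount factor. Under ETH, the optimal exponents of $\log H$ and $1/\varepsilon$ are $\Theta(d^2)$ and $\Theta(d)$.

The result concerns known, explicitly listed models, and its constants are not practical. It does not directly implement the optimistic oracle of [RM25], whose estimated matrices need not come from a stochastic model. Handling such estimates is a natural next step.

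Our proof also uses the fact that a data-burst reveals the state exactly. We leave open whether a similar running time is possible when noisy signals arrive in every round.

## A Additional Related Work

**Unobservable and revealing models.** The case $\beta\equiv0$ is an unobservable MDP. With the number of states in the input, its short-horizon problem is NP-complete [PT87] and its undiscounted value cannot be computably approximated [MHC03]. For revealing POMDPs, approximating the long-run average value is EXPTIME-complete [ACL26].

**The coin problem.** Bounded-width branching programs cannot detect biases below an inverse polylogarithm of their length [BV10; Ste13; CHRT18]. Lemma B.1 is a relative-error form of this fact, proved by the restriction-and-collision method of [BV10; Ste13]. Lemma 3.1 extends it from bounded width to bounded rank.

**Algorithmic tools.** Pruning a dynamic program is classical [IK75]. Our nets use the maximum-determinant argument behind barycentric spanners [AK08]. Collecting the cuts of an approximate separation routine follows [KK82]. The matrices $M_a$ in Appendix C.2 are the action-matrices of [RM25].

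**Lower-bound tools.** We pack constraints into a few large integers, as in [KPW20], and embed a polynomial in a stochastic automaton, as in [Tur69]. Our amplifier adapts the gadget of [GO10], which we nest $\Theta(d)$ times.

## B Stability: Proofs

A *system* consists of a distribution $b$, a vector $g$ with entries in $[0,1]$, and pairs $(P_t,D_t)$ for $t\le T'\le T$. The $P_t$ are stochastic matrices of compatible sizes, possibly rectangular, with $|D_t|\le P_t$ and $D_t\mathbf 1=0$. The *width* is the largest number of rows of any $P_t$. Define

$$p=bP_1\cdots P_{T'}g,\qquad I=\sum_t bP_1\cdots P_{t-1}D_tP_{t+1}\cdots P_{T'}g.$$

Both quantities are separately linear in $b$ and in each pair $(P_t,D_t)$. Also $|I|\le T$.

**Lemma B.1.** *Let $\zeta\in(0,1)$ and $m=1+\lceil\log(T^2/\zeta)\rceil$. A system of width at most $\omega$ satisfies $I\le m^{\omega-1}(p+(\omega-1)\zeta)$.*

*Proof.* We use induction on $\omega$. If $\omega=1$, all matrices before the last are $1\times1$ and have $D_t=0$. Hence $I=D_{T'}g\le p$.

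Let $\omega\ge2$. Add unreachable states so that each $P_t$ has $\omega$ rows. For each $t$ and each row $x$, independently draw $y$ from $(P_t+D_t)(x,\cdot)$ and $z$ from $(P_t-D_t)(x,\cdot)$. Row $x$ of $(P_t,D_t)$ is the expectation of

$$\big(\tfrac12(e_y+e_z),\ \tfrac12(e_y-e_z)\big).$$

By linearity, we may assume that all rows have this form and that $b$ is a point mass.

Call step $t$ *active* if $D_t\ne0$. Choosing $y$ or $z$ by an independent fair coin in each row gives a random map whose expected matrix is $P_t$. If $t<T'$ is active, this map is non-injective with probability at least $\frac12$. To see this, take a row with $y\ne z$ and condition on the other rows. At most one of its two choices gives a bijection.

Number the active steps consecutively and divide them into $m$ classes by residue modulo $m$. Then $I=\sum_jI_j$, where $I_j$ contains the terms of class $j$. Fix a nonempty class and replace every step outside it by its random map, independently, with $D_t=0$. The resulting system has $\mathbb E\,p'=p$ and $\mathbb E\,I'=I_j$.

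There are $m-1$ active steps between consecutive steps of the class. So, except with probability $T2^{-(m-1)}\le\zeta/T$, the composite map across every such gap has at most $\omega-1$ points in its image. Only one state can be occupied at the first step of the class.

On this event, delete the states that cannot be occupied and merge each step of the class with the maps that follow it. This gives a system of width at most $\omega-1$ with the same $p'$ and $I'$. Using the induction hypothesis on the event and $I'\le T$ off it,

$$I_j\le m^{\omega-2}\big(p+(\omega-2)\zeta\big)+\zeta.$$

Summing over the classes completes the proof. ∎

**Lemma B.2.** *Among any $k+1$ rows of a stochastic matrix $P$ of rank at most $k$, there are two, $x$ and $x'$, whose overlap $\sum_y\min\{P(x,y),P(x',y)\}$ is at least $1/k^2$.*

*Proof.* Take a linear dependence among the rows. Its coefficients sum to zero, because the rows sum to one. Hence some distribution $\nu$ is a mixture of the rows in a set $X$ and also a mixture of the rows in a disjoint set $X'$. For each $y$,

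$$\nu(y)\le\min\Big\{\max_{x\in X}P(x,y),\ \max_{x'\in X'}P(x',y)\Big\}\le\sum_{x\in X,\,x'\in X'}\min\{P(x,y),P(x',y)\}.$$

Sum over $y$ and use $|X||X'|\le k^2$. ∎

**Proof of Lemma 3.1.** For $z\in[0,1]$, let $P_t^z=P_t+z(P_t'-P_t)$ and $D_t=(P'_t-P_t)/(2\delta)$. Then $P^z_t\ge P_t/2\ge|D_t|$. So the pairs $(P^z_t,D_t)$ form a system, and $dp/dz=2\delta I$. Among any $k+1$ rows of $P^z_t$, two overlap by at least $1/(2k^2)$.

Put $\zeta=\xi/k$ and $m'=1+\lceil4k^2\ln(WT^2/\zeta)\rceil$.

*Step 1: coalescence.* Consider $m'-1$ consecutive steps and start a particle at every state. Particles that meet stay together.

Suppose that $k+e$ states are occupied, with $e\ge1$. Greedily choose $\lceil e/2\rceil$ disjoint pairs of them, each with overlap at least $1/(2k^2)$. Move each pair by a maximal coupling, and move the other particles by their own transition laws. The expected excess over $k$ after this step is at most $e\,(1-1/(4k^2))$.

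Every particle follows the correct Markov chain. So the product of these $m'-1$ matrices is the expectation of a random map. Its image has more than $k$ points with probability at most

$$W\exp\big(-(m'-1)/(4k^2)\big)\le\zeta/T^2.$$

*Step 2: reduction to width $k$.* Divide all steps into classes modulo $m'$ and fix a nonempty class $j$. Replace each gap between its steps by an independent random map from Step 1. Replace the initial segment by a random start state, and absorb the final segment into $g$. This preserves $p$ and $I_j$ in expectation.

Except with probability $\zeta/T$, deleting and merging as in Lemma B.1 gives a system of width at most $k$. That lemma yields $I_j\le m^{k-1}(p+(k-1)\zeta)+\zeta$, and therefore

$$I\le m'm^{k-1}(p+\xi).$$

*Step 3: integration.* Replacing every $D_t$ by $-D_t$ gives the same bound for $-I$. Thus

$$\Big|\frac{d}{dz}\ln(p+\xi)\Big|\le2\delta m'm^{k-1}.$$

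With $\ell=\log(2kWT/\xi)$, we have $m=O(\ell)$ and $m'=O(k^2\ell)$. So the right side is at most $\delta\Lambda(k,W,T,\xi)$ when $C_0$ is large enough. Integrate over $z\in[0,1]$. ∎

## C Libraries of Action-Sequences: Proofs

We repeatedly use the inequality

$$(\log x)^K\le(2K)^Kx\qquad(x,K\ge1),\tag{3}$$

which follows from $\ln x\le Kx^{1/K}$.

### C.1 Proof of Lemma 3.2

**Lemma C.1** (Relative nets). *Let $\mathcal U\subseteq\mathbb R^M$ be a given rational subspace of dimension $k\ge1$, and let $\delta,\rho\in(0,\frac12]$. There is a set of $(O(Mk\delta^{-1}\log(1/\rho)))^k$ vectors with entries at least $\rho/2$ such that every $u\in\mathcal U\cap[\rho,1]^M$ has a member $u^\circ$ with $|u^\circ-u|\le\delta u$. It can be computed in time polynomial in this bound and the input length.*

*Proof.* Take a floating-point grid $\Gamma$ of size $O(k\delta^{-1}\log(1/\rho))$ that approximates $[\rho,1]$ with relative error $\delta/k$. For every set $J$ of $k$ coordinates that determine a point of $\mathcal U$, list the points of $\mathcal U$ whose $J$-coordinates lie in $\Gamma$. Discard those with an entry below $\rho/2$.

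Given $u$, consider the functionals $f_i(y)=y_i/u_i$ on $\mathcal U$. Choose $J$ to maximize $|\det(f_j)_{j\in J}|$. By Cramer's rule, each $f_i$ is a combination of $(f_j)_{j\in J}$ with coefficients in $[-1,1]$. Rounding the $J$-coordinates of $u$ to $\Gamma$ gives a point $u^\circ$ with $|f_i(u^\circ-u)|\le\delta$ for all $i$. This point is not discarded. ∎

*Construction.* Take a relative net of accuracy $\frac14$ for the subspace containing $\mathcal G$, and one of accuracy $\delta$ for $\mathcal B$. Assign each $G\in\mathcal G$ to a point $G^\circ$ of the first net such that the given approximation of $G$ lies between $0.6G^\circ$ and $1.4G^\circ$. Such a point exists, and it satisfies

$$\tfrac12G^\circ\le G\le\tfrac32G^\circ.$$

In particular, two matrices $G,G'$ in the class of $G^\circ$ satisfy $|G-G'|\le G^\circ$.

For each $G^\circ$ and each point $b^\circ$ of the second net, define a norm on zero-sum row vectors by

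$$\|y\|=\min\{t:\ y=b^\circ D\text{ for some }D\text{ with }D\mathbf 1=0,\ |D|\le tG^\circ\}.$$

It can be evaluated by linear programming. As $G$ ranges over the class of $G^\circ$, the points $b^\circ G$ have diameter at most one in this norm, and their differences span at most $k$ dimensions. Using the approximations changes each distance by at most $\delta/25$.

Scan the class, keeping $G$ whenever its computed distance from every matrix kept so far exceeds $3\delta/2$. Every member is then within $2\delta$ of a kept one. Kept members are more than $\delta$ apart, so a volume comparison bounds their number by $(1+2/\delta)^k$. Let $\mathcal G'$ be the union of the kept sets over all pairs $(G^\circ,b^\circ)$. The size and time bounds follow from Lemma C.1.

*Correctness.* Given $G$ and $b$, choose $b^\circ$ with $|b^\circ-b|\le\delta b$. There are a kept $G'$ in the class of $G$ and a matrix $D$ such that

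$$b^\circ(G-G')=b^\circ D,\qquad D\mathbf 1=0,\qquad|D|\le2\delta G^\circ.$$

Put $\lambda_x=b^\circ(x)/b(x)\in[1-\delta,1+\delta]$, and define

$$D'(x,\cdot)=\lambda_xD(x,\cdot)+(1-\lambda_x)(G-G')(x,\cdot).$$

Then $D'\mathbf 1=0$ and $bD'=b^\circ D+(b-b^\circ)(G-G')=b(G-G')$. Moreover,

$$|D'|\le\big(2\delta(1+\delta)+\delta\big)G^\circ\le4\delta G^\circ\le8\delta G'.$$

So $G''=G'+D'$ is stochastic and has the required properties. ∎

### C.2 Proof of Theorem 3.3

*Step 1: reduction to $k^2$ states.* We may assume that the rank equals $k$. Let the rows of $R$ be a rational basis of the span that defines the rank. Write $b_0=x_0R$ and $P_a=\Phi_aR$, and define the $k\times k$ matrix

$$M_a=R\Phi_a=\sum_{s\in Q}R(\cdot,s)\,\Phi_a(s,\cdot).$$

By the conic Carathéodory theorem, $M_a=\sum_s\lambda_a(s)R(\cdot,s)\Phi_a(s,\cdot)$ for nonnegative weights supported on at most $W=k^2$ states. Such weights are a basic feasible solution of a linear program, so they can be found in polynomial time.

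Pad the support with zero-weight copies to size $W$. Let $E_a$ have the corresponding columns $\lambda_a(s)R(\cdot,s)$, and let $F_a$ have the corresponding rows $\Phi_a(s,\cdot)$. Then $M_a=E_aF_a$, the matrix $F_aR$ is stochastic, and

$$E_a\mathbf 1=E_aF_aR\mathbf 1=R\Phi_aR\mathbf 1=R\mathbf 1.$$

It follows that $xE_a$ is a distribution whenever $xR$ is. In particular, $x_0E_a$ is a distribution and each $F_aE_{a'}$ is stochastic. For a word $w=a_0\cdots a_t$,

$$b_0P_w=(x_0E_{a_0})\,G(w)\,(F_{a_t}R),\qquad G(w)=\prod_{i=1}^tF_{a_{i-1}}E_{a_i}.\tag{4}$$

Also $G(u\circ v)=G(u)G(v)$.

*Step 2: construction.* Within this proof, set

$$J=\log T,\qquad\Lambda=\Lambda(k+1,W,T,\xi),\qquad\delta=\frac{\varepsilon}{16J\Lambda},\qquad\rho=\frac{\delta\xi}{2TW}.$$

The *smoothing* of a distribution $b$ on $W$ points is $(1-\rho W)b+\rho\mathbf 1^\top$. Let $\widetilde G(w)$ be $G(w)$ with every row smoothed. Let $\mathcal B_a$ be the span of $\mathbf 1^\top$ and the rows of $E_a$, so that $\dim\mathcal B_a\le k+1$.

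If $w$ begins with $a$ and ends with $a'$, the rows of $\widetilde G(w)$ lie in $\mathcal B_{a'}$. The matrix itself lies in

$$\{F_aME_{a'}+t\mathbf 1\mathbf 1^\top:\ M\in\mathbb R^{k\times k},\ t\in\mathbb R\},$$

a subspace of dimension at most $(k+1)^2$.

Let $\mathcal L_0$ contain all two-letter words. Given $\mathcal L_{j-1}$, form all gluings of two of its members and group them by their first and last letters $(a,a')$. Apply Lemma 3.2 to the matrices $\widetilde G(w)$ in each group, with dimension parameter $k+1$ and $\mathcal B=\mathcal B_a$. The surviving words form $\mathcal L_j$. Output $\mathcal L=\mathcal L_J$.

*Step 3: correctness.* Every word of length $T+1$ is a gluing of words from $\mathcal L_0$. Suppose that the current word is a gluing of words from $\mathcal L_{j-1}$. Pair consecutive pieces to write it as $w_1\circ\cdots\circ w_m$.

Let $\widetilde b_0$ be the smoothing of $x_0E_{a_0}$, and let $\widetilde b_i=\widetilde b_{i-1}\widetilde G(w_i)$. Each $\widetilde b_{i-1}$ has entries at least $\rho$ and lies in $\mathcal B_a$, where $a$ is the first letter of $w_i$. Lemma 3.2 therefore gives a word $w_i'\in\mathcal L_j$ with the same end letters as $w_i$, and a stochastic $G''_i$, such that

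$$\widetilde b_{i-1}G''_i=\widetilde b_i,\qquad|G''_i-\widetilde G(w'_i)|\le8\delta\,\widetilde G(w'_i).$$

Consequently $\widetilde b_0\prod_iG''_i=\widetilde b_0\prod_i\widetilde G(w_i)$ exactly.

Fix any $g$, and apply Lemma 3.1 to the matrices $\widetilde G(w_i')$ and $G''_i$ with terminal vector $F_{a_T}Rg$. In the smoothed version of (4), replacing all the $w_i$ by the $w_i'$ changes $\ln(b_0P_wg+\xi)$ by at most $8\delta\Lambda$.

Smoothing changes each of the two values of $b_0P_wg$ by at most $2T\rho W=\delta\xi$, and so changes each logarithm by at most $\delta$. The replacement at level $j$ thus costs at most $10\delta\Lambda$. It does not depend on $g$. Over $J$ levels the total cost is at most $\varepsilon$.

*Step 4: running time.* By (3), the quantity $Z$ in Lemma 3.2 is at most $(k\log(2T/\xi))^{O(k^2)}\varepsilon^{-O(k)}$. Each level has at most $A^3Z^2$ candidates.

For each word, store a stochastic approximation of $G(w)$ with $B$-bit entries, rounding after each multiplication. The largest $\ell_1$ error $e_j$ in a row at level $j$ satisfies $e_0\le 2W2^{-B}$ and $e_j\le2e_{j-1}+2W2^{-B}$. So $B=O(\log(TW/(\delta\rho)))$ gives the accuracy required by Lemma 3.2. ∎

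## D Planning: Proofs

The parameters in this appendix are those of Section 4.1. We use the central-cut ellipsoid method in the following form.

**Fact D.1** ([GLS88, Section 3.2]). *Given $N$ and $v\in(0,1)$, the method queries $\mathrm{poly}(N,\log(1/v))$ rational points of $\mathbb R^N$, each of bit-length $\mathrm{poly}(N,\log(1/v))$. If every query is answered by a linear inequality that it violates, then the points of $[0,2]^N$ satisfying all the answers have volume less than $v$. The running time is polynomial in $N$, $\log(1/v)$ and the lengths of the answers.*

### D.1 Proof of Lemma 4.1

Fix $s$. Let $w^*$ be the first $T+1$ letters of $\boldsymbol a^{\pi^*}(s)$, and let $w\in\mathcal L(U,s)$ be its replacement from Theorem 3.3. Write $p_\pm(\cdot)$ for the probability that the automaton is in state $\pm$ after a word. Define

$$x_\pm=\sum_oq_*(o|s)g_\pm(o),\qquad y_\pm=\sum_oq(o|s,w)g_\pm(o).$$

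By (1), an outcome occurs within $T+1$ rounds except with probability $\xi$. Thus $p_\pm(w^*)\in[x_\pm-\xi,x_\pm]$ and $p_\pm(w)\in[y_\pm-\xi,y_\pm]$. The library guarantee gives

$$e^{-\delta}x_+\le p_+(w)+\xi\le y_++\xi,\qquad y_-\le p_-(w)+\xi\le e^\delta x_-+2\xi.$$

Since $U$ satisfies the cut for $w$, and $U\le2$,

$$2(y_+-y_-)=\sum_oq(o|s,w)U(o)-U(s)\le4\xi.$$

Combining these inequalities gives $e^{-\delta}x_+-e^\delta x_-\le5\xi$.

Define $q'(\cdot|s)$ by multiplying $q_*(o|s)$ by $e^{-\delta}$ when $U(o)>U(s)$, multiplying it by $e^\delta$ otherwise, and normalizing. The normalizing constant $Z_s$ lies in $[e^{-\delta},e^\delta]$. Keep $\mathsf{win}$ and $\mathsf{lose}$ absorbing. Then $|q'-q_*|\le4\delta q_*$, and

$$(q'U)(s)-U(s)=\frac{2(e^{-\delta}x_+-e^\delta x_-)}{Z_s}\le20\xi.$$

This holds for every $s$. Iterating $T$ times, and using $U\ge0$ and $U(\mathsf{win})=1$, gives

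$$U(s)\ge(q')^T(\mathsf{win}|s)-20T\xi.$$

The matrix $q_*$ has rank at most $d+2$. By Lemma 3.1 and (1),

$$(q')^T(\mathsf{win}|s)+\xi\ge e^{-4\delta\Lambda}\big(q_*^T(\mathsf{win}|s)+\xi\big)\ge(1-\varepsilon)U^*(s).$$

Finally, $21T\xi\le\sigma$ by (1). ∎

### D.2 Proof of Theorem 4.2

*The policy attains $\widehat V$.* Every pooled vector gives $\mathcal S$ mass at most $\gamma$. So $\widehat U$ is uniquely defined and lies in $[0,1]^{\mathcal S}$. Since $\widehat q\le q$, the returned policy satisfies $\widehat U\le q_\pi\widehat U$. Iterating gives $\widehat U\le U^\pi$.

*Near-optimality.* Fix $s_0$. By Lemma 4.1, the bisection always has

$$\tau_+\ge(1-\varepsilon)U^*(s_0)-\sigma.$$

Now consider the cube $\widehat U+[\gamma\sigma,\sigma]^{\mathcal S}$. It lies in $[0,2]^{\mathcal S}$ and has volume $(\sigma/H)^N$. Every point $U$ of the cube satisfies every pooled cut, because

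$$\widehat q\,U\le\widehat U(s)+\gamma\sigma\le U(s).$$

If a run with threshold $\tau$ ends without acceptance, Fact D.1 implies that some point of the cube violates $U(s_0)\le\tau$. Hence $\widehat U(s_0)\ge\tau_--\sigma$ throughout the bisection. At its end $\tau_+-\tau_-\le\sigma$, so

$$\widehat U(s_0)\ge(1-\varepsilon)U^*(s_0)-3\sigma.$$

Multiplying by $H$ gives the guarantee, since $3\sigma H\le\eta$.

*Running time.* There are $\mathrm{poly}(n,L)$ queries, each of bit-length $\mathrm{poly}(n,L)$ and each requiring $N$ libraries. We have $\log(2T/\xi)=O(L)$ and $\Lambda\le(dL\log(2N))^{O(d)}$. By Theorem 3.3, one library costs

$$\mathrm{poly}(n)\,(dL)^{O(d^2)}\,(\log(2N))^{O(d^2)}\,\varepsilon^{-O(d)}.$$

By (3), the factor involving $N$ is at most $(2d)^{O(d^2)}N$.

To compute $\widehat q(\cdot|s,w)$, use the chain on $2N+2$ states that records either the current hidden state or the outcome. Multiply its matrices along the compressed description of $w$, rounding as in Step 4 of Appendix C.2. Ignoring outcomes after round $T+1$ loses mass at most $\xi$. Subtracting the numerical error bound and clipping at zero loses at most another $\xi$, with $O(\log(NT/\xi))$-bit entries.

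The final linear program has size $\mathrm{poly}(n,L)$. Each output word has gluing depth $\log T=O(L)$, which bounds the number of pointers needed to read a letter. ∎

### D.3 Proof of Corollary 4.3

If $V^*(s)>0$, some path of at most $N$ positive-probability transitions leads from $s$ to a positive reward. Playing its actions while ignoring observations shows that $V^*(s)\ge v_0$, for an explicit $v_0=2^{-\mathrm{poly}(n)}$. Apply Theorem 4.2 with parameters $(\varepsilon/2,\varepsilon v_0/2)$, and use (3) to absorb the powers of $\log(1/\varepsilon)$.

For the second statement, apply (3) with $x=2H/\eta$. ∎

## E Lower Bounds: Proofs

In this appendix, an automaton also has an acceptance vector $f\in[0,1]^Q$. A word $w$ is accepted with probability $p(w)=b_0P_wf$, and its *advantage* is $2p(w)-1$.

We reduce from Exact Cover. Under ETH there is $c_0>0$ such that instances with $u$ elements and $O(u)$ nonempty sets cannot be decided in time $O(2^{c_0u})$. This follows from sparsification [IPZ01] and the standard reduction from 3-SAT, which we recall. Create one element for each variable, each clause and each literal occurrence. The sets are:

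- for each variable and truth value, the variable together with all occurrences that this value falsifies;
- each clause together with any one of its occurrences;
- each occurrence alone.

### E.1 Storing Integers in a Belief

**Lemma E.1.** *Let $m,u\ge2$, and put*

$$t=\max\{u,2^{\lceil u/(m-1)\rceil}\},\qquad h=\frac1{4ut},\qquad\Delta_0=\frac{h^2}{4m}.$$

*From an Exact Cover instance with $u$ elements, one can construct in polynomial time an automaton with $3m+1$ states and the following properties. If there is no exact cover, every word has advantage at most $0$. Otherwise, some word of length at most $u$ has advantage at least $\Delta_0$.*

*Proof.* Split the elements into $m-1$ groups of sizes $g_j\le\lceil u/(m-1)\rceil$. The letters are the sets. For a set $a$ and $j<m$, let $v_j(a)$ be the integer whose binary digits indicate the members of $a$ in group $j$. Let $v_m(a)=|a|$.

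Define targets $t_j=2^{g_j}-1$ for $j<m$, and $t_m=u$. Let $y_j(w)$ be the sum of $v_j$ over the letters of $w$.

All the equalities $y_j(w)=t_j$ hold exactly when the letters of $w$ form an exact cover. Indeed, writing $2^{g_j}-1$ as a sum of powers of two takes at least $g_j$ terms, with equality only for its binary expansion. The last coordinate forces equality in every group.

The automaton has three states for each $j\le m$, and one absorbing sink. It starts in the first state of a uniformly random triple. With $\lambda=1-1/u$ and $v=v_j(a)$, letter $a$ acts on triple $j$ by

$$\lambda\begin{pmatrix}1&hv&h^2v^2\\0&1&2hv\\0&0&1\end{pmatrix}.$$

The row sums are at most one because $hv\le1/(4u)$. The remaining mass goes to the sink. By induction, the mass on triple $j$ after $w$ is $\lambda^{|w|}(1,hy_j,h^2y_j^2)/m$.

Give the sink acceptance probability $\frac12$. Give the states of triple $j$ the acceptance probabilities

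$$\tfrac12+\tfrac12h^2\big(\tfrac1m-t_j^2\big),\qquad\tfrac12+ht_j,\qquad0,$$

which all lie in $[0,1]$. Then

$$2p(w)-1=\frac{\lambda^{|w|}h^2}{m}\Big(1-\sum_{j=1}^m(y_j(w)-t_j)^2\Big).$$

The sum is a nonnegative integer that vanishes only for exact covers. An exact cover has at most $u$ sets, and $\lambda^u\ge\frac14$. ∎

### E.2 Amplification

**Lemma E.2.** *Any automaton can be extended by four states and two letters so that its acceptance vector is the indicator of an absorbing state and the following hold.*

1. *If every old word has advantage at most $0$, then so does every new word.*
2. *Let $\ell\ge4$ be an integer and $R=2^\ell\lceil\log(24/\Delta_0)\rceil$. If a nonempty old word $w$ has advantage at least $\Delta\ge\Delta_0>0$, then some new word of length at most $3\ell R|w|$ has advantage at least $\frac14\min\{\ell\Delta,1\}$.*

*Proof.* Add the states $\mathsf{coin},\mathsf{wait},\mathsf{yes},\mathsf{no}$, all fixed by the old letters. The last two are absorbing, and only $\mathsf{yes}$ accepts. The new start distribution is $b_0^+=\frac12b_0+\frac12e_{\mathsf{coin}}$. The new letters $\#$ and $\star$ act as follows.

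| State | Letter $\#$ | Letter $\star$ |
|---|---|---|
| old state $x$ | draw from $b_0$ with probability $f(x)$, otherwise go to $\mathsf{wait}$ | $\mathsf{yes}$ |
| $\mathsf{coin}$ | $\mathsf{coin}$ or $\mathsf{wait}$, equally likely | $\mathsf{no}$ |
| $\mathsf{wait}$ | $\mathsf{wait}$ | draw from $b_0^+$ |

Every word splits into rounds of the form $w_1\#\cdots w_j\#\,v\,\star$, where $j\ge0$ and $w_1,\dots,w_j,v$ are old words, followed by a suffix without $\star$. Started from $b_0^+$, such a round ends in $\mathsf{yes}$ or $\mathsf{no}$ with respective probabilities

$$\alpha=\tfrac12\prod_{i=1}^jp(w_i),\qquad\alpha'=\tfrac12\,2^{-j}.$$

Otherwise it restarts from $b_0^+$.

If $p\le\frac12$ on all old words, then $\alpha\le\alpha'$ in every round. So $\mathsf{yes}$ is never more likely than $\mathsf{no}$, which proves the first claim.

For the second, take the word $((w\#)^\ell\star)^R$. In each round $\alpha/\alpha'\ge1+\ell\Delta$ and $\alpha+\alpha'\ge2^{-\ell}$. The word is accepted with probability at least $\alpha/(\alpha+\alpha')-\exp(-R2^{-\ell})$. With $x=\min\{\ell\Delta,1\}\ge\Delta_0$, its advantage is at least

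$$\frac{\ell\Delta}{2+\ell\Delta}-\frac{\Delta_0}{12}\ge\frac x3-\frac x{12}=\frac x4.\qquad∎$$

### E.3 Proof of Theorem 4.4

Fix a large $d$ and let $m=\lfloor(d-2)/7\rfloor$. Apply Lemma E.1, and then apply Lemma E.2 $m$ times. The resulting automaton has $7m+1$ states.

If there is no exact cover, every word has advantage at most $0$. Otherwise, some word of length at most $B=u(3\ell R)^m$ has advantage at least

$$\Delta=\min\{(\ell/4)^m\Delta_0,\ 1/4\}.$$

Add a state $s_0$ from which every action leads to the start distribution, and pad with unreachable absorbing states until there are $d$ states. Let $\mathsf{yes}$ denote the accepting state of the last extension. Set

$$\phi(s,a)=\mathbb P(\cdot|s,a),\qquad\mu(s')=e_{s'},\qquad\theta=e_{\mathsf{yes}},\qquad\beta\equiv0,\qquad H=\lceil4B/\Delta\rceil.$$

This is a linear ATST-MDP of dimension $d$. Its expected reward in round $i$ is the probability that $s_{i+1}=\mathsf{yes}$.

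Without an exact cover, $U^*(s_0)\le\frac12$. With one,

$$U^*(s_0)\ge\gamma^B\,\frac{1+\Delta}2\ge\Big(1-\frac\Delta4\Big)\frac{1+\Delta}2\ge\frac12+\frac\Delta4.$$

So a $(\Delta/10,\Delta/10)$-solution decides the instance, by testing whether $\widehat V(s_0)>H/2$. For fixed $d$ and growing $u$, we have $1/\Delta_0\le\mathrm{poly}(u)\,2^{2u/(m-1)}$.

*Part 1.* Take $\ell=4\lceil\Delta_0^{-1/m}\rceil$, so that $\Delta=\frac14$. Everything except the discount factor takes $\mathrm{poly}(u)$ bits, while $\log H\ge\ell$ is exponential in $u$. Therefore

$$n=O(\log H)\le\mathrm{poly}(u)\,2^{2u/(m(m-1))}.$$

The instance is constructed in time $\mathrm{poly}(n)$, which is $O(2^{c_0u})$ for large $d$. An $O(n^{cd^2})$-time planner would decide it in time $\mathrm{poly}(u)\,2^{C_1cu}$, where $C_1$ is absolute. For a sufficiently small absolute $c$, this contradicts ETH.

*Part 2.* Take $\ell=4$, so that $\Delta=\Delta_0$ and $n=\mathrm{poly}(u)$. With $\varepsilon=\Delta_0/10$, an $O(n^C\varepsilon^{-cd})$-time planner would decide the instance in time $\mathrm{poly}(u)\,2^{C_2cu}$, where $C_2$ is absolute. For a sufficiently small absolute $c$, this again contradicts ETH. ∎
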